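# Statistical physics of specialisation: Optimal learning of a linear-width network in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network with $\Theta(d)$ hidden units, trained on $\Theta(d^2)$ examples, generalises optimally by specialising, that is, by aligning its neurons with those of the target. The replica potential puts a barrier in front of this state. In a mean-field model with $P=\Theta(d^2)$ variables, such a barrier usually signals a cost $e^{\Theta(P)}$, yet simulations specialise in a time closer to $e^{cd}$. We study what can be learnt at this intermediate scale. For odd activations such as $\tanh$ and bounded readouts, we give an algorithm with running time $e^{O(d)}=e^{O(\sqrt P)}$ and prove that its error is the largest solution of a scalar equation. The Bayes-optimal error is at least the smallest solution, so the algorithm is Bayes-optimal whenever the solution is unique. For a broad class of continuous readouts this holds at every sample rate. For equal readouts the algorithm specialises above an explicit nucleation threshold. We also prove that no first-order method with boundedly many steps does better, even if its steps search over whole networks.

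## I. Introduction

Barbier, Camilli, Nguyen, Pastore and Skerk [1] used the replica method to compute the optimal error of networks whose width is proportional to the input dimension, when the number of examples is comparable to the number $P$ of weights. They found a universal branch, on which only the low-degree part of the target is learnt, and a better branch on which neurons specialise. They then asked whether algorithms can reach the second branch.

Their experiments leave a puzzle. The universal branch is locally stable, and the potential that stabilises it is multiplied by $P=\Theta(d^2)$. The usual reading of such a potential is that escape takes time $e^{\Theta(P)}$ [3]. The measured times instead fit $e^{cd}$. This paper gives an exact theory of learning at that time scale.

### A. A gap in the algorithmic landscape

**(1) Narrow networks.** For a bounded number of neurons, approximate message passing (AMP) is Bayes-optimal outside a hard phase [4, 5]. This phase can widen as neurons are added [5, 6].

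**(2) Quadratic networks.** At linear width the optimal error is known, and message passing is predicted to reach it [7, 8]. Individual neurons are not identifiable in this model.

**(3) Moment methods.** Tensor decomposition recovers neurons in polynomial time [9], but its guarantees need polynomially more examples than weights.

**(4) Greedy and convex training.** If one can search over a single neuron, at cost $e^{O(d)}$, classical methods reach an error of order $\sqrt{P/n}$ up to logarithms [10, 11]. These bounds give neither a threshold nor the optimal error.

**(5) The open case.** At linear width with a generic activation, the specialised error has been derived heuristically [1, 2], and the dynamics has been studied in [12]. We know of no algorithm proved to reach the Bayes-optimal error in the specialisation phase in time $e^{o(P)}$.

### B. Main contributions and setting

**Q1:** *What error can be reached in time $e^{O(d)}$?* Result 1 gives an algorithm and its exact learning curve.

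**Q2:** *When is this error Bayes-optimal?* Result 2 shows that it is whenever one scalar equation has a unique solution.

**Q3:** *Could another first-order method do better?* Result 3 shows that it cannot.

*Teacher-student set-up.* We observe $(x_\mu,y_\mu)_{\mu\le n}$, with independent $x_\mu\sim\mathcal N(0,I_d)$ and $z_\mu\sim\mathcal N(0,1)$, where
$$y_\mu=F^0(x_\mu)+\sqrt\Delta\,z_\mu,\qquad F^0(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma\Big(\frac{W_i\cdot x}{\sqrt d}\Big).$$
Here $\Delta>0$, the $W_i$ are i.i.d. $\mathcal N(0,I_d)$ and the $v_i$ are i.i.d. from $P_v$. We take $k/d\to\gamma$ and $n/d^2\to\alpha$, both positive, and write $P=kd$ and $a=\alpha/\gamma$.

Norms and inner products of functions are those of $L^2(\mathcal N(0,I_d))$. The error of a predictor $\hat F$ is $\|F^0-\hat F\|^2$, and $\varepsilon^{\rm opt}$ is its least possible expectation. We assume:

$(H_1)$ $\sigma$ is odd and non-linear, with three bounded derivatives.

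$(H_2)$ $P_v$ has bounded support and $\mathbb Ev^2=1$.

$(H_3)$ The potential (1) below has a unique maximiser whenever its maximum is positive.

Appendix D verifies $(H_3)$ for $\tanh(\beta x)$ and ${\rm erf}(\beta x)$. Since $\sigma$ is odd, we may flip the signs of neurons and assume $v_i\ge0$.

### C. Message passing and exhaustive search combined

One neuron has only $d$ weights, so it can be found by exhaustive search while the others act as noise. Subtracting it lowers the noise for the rest. This is how sparse superposition codes are decoded [13, 14], and our algorithm borrows that scheme. The difficulties here are that all neurons share one continuous dictionary, that they are only partly recoverable, and that the design is not Gaussian.

Several tools are also borrowed. The identification of posterior means with ground states is in the spirit of [15, 16], and the Franz–Parisi bound follows [17]. We use Gaussian conditioning [18], sample-wise replacement [19], a Hamilton–Jacobi argument [20], the reduction of first-order methods to denoising [21], and the barrier method of [22].

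### D. Organisation of the paper

- Section II states the results.
- Section III describes the algorithm and the phase diagram.
- Section IV proves Result 1.
- Section V discusses what remains open.

The appendices follow the references. They contain a universality lemma, the proofs of Results 2 and 3, and the check of $(H_3)$.

## II. Main results: theory of nucleation

*Auxiliary potential.* Let $\mu_\ell$ be the Hermite coefficients of $\sigma$, and set
$$g(q)=\sum_{\ell\ge3}\frac{\mu_\ell^2}{\ell!}q^\ell,\qquad \Phi_\lambda(q)=\tfrac12\big[\lambda g(q)+q+\ln(1-q)\big],\quad q\in[0,1).\tag1$$
Let $\lambda_c=\sup\{\lambda:\Phi_\lambda\le0\}\in(0,\infty)$. Put $q(\lambda)=0$ for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$ let $q(\lambda)$ be the maximiser of $\Phi_\lambda$, which is continuous and non-decreasing there. Define
$$\mathsf M(s)=\mathbb E\,v^2\big[g(1)-g(q(sv^2))\big],\qquad s(\varepsilon)=\frac{a}{\Delta+\varepsilon}.$$
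Solutions of $\varepsilon=\mathsf M(s(\varepsilon))$ solve the replica symmetric equations of [1]. This neuron-wise form was derived heuristically in [2]. The two extreme solutions are
$$\varepsilon^{\rm nuc}=\max\{\varepsilon\ge0:\varepsilon\le\mathsf M(s(\varepsilon))\},\qquad \varepsilon^{\rm low}=\min\{\varepsilon\ge0:\varepsilon\ge\mathsf M(s(\varepsilon)+)\},$$
where $\mathsf M(s+)$ is the right limit. Write $w_i=W_i/|W_i|$.

**Result 1 (Learning in time $e^{O(d)}$).** *For every $\epsilon>0$ there is an algorithm, depending only on $(\sigma,P_v,\alpha,\gamma,\Delta,\epsilon)$ and using $e^{O(d)}$ operations, whose predictor satisfies*
$$\big|\,\|F^0-\hat F\|^2-\varepsilon^{\rm nuc}\big|\le\epsilon$$
*with probability tending to one. Up to $\epsilon k$ exceptions, its neurons correspond one-to-one to the teacher neurons with $q_i:=q(s(\varepsilon^{\rm nuc})v_i^2)>0$, and the neuron $m$ matched with $i$ has $|m\cdot w_i-q_i|\le\epsilon$.*

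An operation is an arithmetic step or the evaluation of a fixed function of one or two real variables.

**Result 2 (Bayes optimality).** *We have $\varepsilon^{\rm low}\le\liminf\varepsilon^{\rm opt}\le\limsup\varepsilon^{\rm opt}\le\varepsilon^{\rm nuc}$. If $\varepsilon^{\rm low}=\varepsilon^{\rm nuc}$, the Bayes-optimal error therefore converges, and it is attained to any fixed accuracy in time $e^{O(\sqrt P)}$.*

*Smoothed networks.* Let $\tilde\sigma(t)=\sigma(t)-\mu_1t$. For $|m|\le1$ define
$$\sigma_m(x)=\mathbb E_{\zeta\sim\mathcal N(0,1)}\,\tilde\sigma\big(m\cdot x+\sqrt{1-|m|^2}\,\zeta\big).$$
Mehler's formula gives $\langle\sigma_m,\sigma_{m'}\rangle=g(m\cdot m')$.

A *family* $N=(c_j,m_j)_j$ defines the function $F_N=k^{-1/2}\sum_jc_j\sigma_{m_j}$. It is *$B$-bounded* if it has at most $Bk$ members, $|c_j|\le B$ and $\|\sum_jm_jm_j^\top\|\le B$. We use the same word for collections of points.

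The linear part of the target is easy to learn. We remove it by setting $\hat\beta=\frac1n\sum_\mu y_\mu x_\mu$ and $\tilde y_\mu=y_\mu-\hat\beta\cdot x_\mu$.

*First-order methods.* Fix $T$, $B$, $\omega>0$, bounded Lipschitz functions $\psi_t$, and independent random signs $\xi^t_\mu$. Let $\pi_t$ be arbitrary probability kernels on $B$-bounded families, which may depend on $d$ but not on the data. For $0\le t<T$, a first-order method computes
$$r^t_\mu=\psi_t\big(\tilde y_\mu,F_{N^1}(x_\mu),\dots,F_{N^t}(x_\mu)\big)+\omega\xi^t_\mu$$
and draws $N^{t+1}$ from the law proportional to
$$\pi_t(dN\mid N^1,\dots,N^t)\,\exp\Big(\sum_\mu r^t_\mu F_N(x_\mu)\Big).$$
It outputs $\hat F(x)=\hat\beta\cdot x+F_{N^T}(x)$. A narrow $\pi_t$ gives a noisy proximal gradient step, and a broad one gives a global search. The cost of a step is not limited.

**Result 3 (Limit of first-order methods).** *For every first-order method and every $\alpha'>\alpha$,*
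$$\|F^0-\hat F\|^2\ge\varepsilon^{\rm nuc}(\alpha')-o_{\mathbb P}(1).$$

As $\varepsilon^{\rm nuc}$ is monotone in $\alpha$, this matches Result 1 at all but countably many sample rates.

## III. The algorithm, and its phase diagram

### A. The algorithm

We call $\theta=\sqrt\lambda$ an *amplitude*, and put
$$\theta_c=\sqrt{\lambda_c},\qquad q_\theta=q(\theta^2),\qquad h(\theta)=\theta g(q_\theta)+q_\theta/\theta,\qquad C_0=(2+\sqrt\gamma)^2.$$
Fix a small $\epsilon_0>0$ and let $\theta_0=\theta_c+\epsilon_0$. Let $\chi$ be continuous and non-decreasing, equal to $0$ up to $\theta_0$ and to $1$ from $\theta_0+\epsilon_0$. Starting from $\varepsilon_0=g(1)$, define $\tau_t^2=\Delta+\varepsilon_t$ and, with $\theta=v\sqrt a/\tau_t$,
$$\varepsilon_{t+1}=g(1)-\mathbb E\,v^2\big(2\chi(\theta)-\chi(\theta)^2\big)g(q_\theta),\qquad b_{t+1}=\frac1a\,\mathbb E\,\chi(\theta)q_\theta.\tag2$$

Given families $\mathbf N=(N^1,\dots,N^t)$, with $N^0$ empty, define the residuals and the score by
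$$r^0=\tilde y,\qquad r^s_\mu=\tilde y_\mu-F_{N^s}(x_\mu)+b_sr_\mu^{s-1},$$
$$H^t_{\mathbf N}(m)=\frac{\sqrt{ak}}{\tau_t}\Big[\langle F_{N^t},\sigma_m\rangle+\frac1n\sum_\mu[r^t_\mu]_R\,\sigma_m(x_\mu)\Big].\tag3$$
Here $[\cdot]_R$ clips to $[-R,R]$. A pair $(\theta,m)$ *passes* for a field $H$ if
$$\big||m|^2-q_\theta\big|\le\kappa\quad\text{and}\quad H(m)\ge h(\theta)-\kappa.$$

Round $t$ builds $N^{t+1}$ by the following *search*, applied to $H^t_{\mathbf N}$. Take levels $\vartheta_1>\dots>\vartheta_K=\theta_0$, spaced by at most $\kappa'$, with $\vartheta_1$ at least the largest possible amplitude. At level $j$, keep accepting points $m$ of the lattice $(\kappa'/\sqrt d)\mathbb Z^d$ for as long as one meets all three conditions below.

1. The pair $(\vartheta_j,m)$ passes.
2. We have $|m\cdot m'|\le\delta$ for every $m'$ already accepted in this round.
3. *(Barrier.)* Let $\Sigma=\sum m'm'^\top$, summed over the $p$ points of this level including $m$, and let $u=B_j(1+p/d)$. Then $\Sigma\prec uI$ and ${\rm Tr}(uI-\Sigma)^{-1}\le d/B_j$.

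Stop if $2k$ points have been accepted. Give a point of level $\vartheta$ the coefficient $\chi(\vartheta)\vartheta\tau_t/\sqrt a$. Finally, clip the singular values of the matrix of accepted points at $\sqrt{C_0}$. This gives $N^{t+1}$.

After $T$ rounds, output $\hat F(x)=\hat\beta\cdot x+F_{N^T}(x)$. All parameters are independent of $d$ and are chosen in Sec. IV D. The unit ball contains $(C/\kappa')^d$ lattice points, so the cost is $e^{O(d)}$.

### B. Consequences

*Continuous readouts.* Suppose $|v|$ has a non-increasing density $p$, as for uniform or truncated Gaussian readouts. Then $\mathsf M$ is continuous, and
$$s^{3/2}\mathsf M(s)=\int_0^\infty u^2\big[g(1)-g(q(u^2))\big]\,p(u/\sqrt s)\,du$$
is non-decreasing in $s$. Hence $(s\mathsf M)'\ge-\mathsf M/2\ge-g(1)/2$. If $\Delta>g(1)/2$, the equation $a=s(\Delta+\mathsf M(s))$ therefore has a unique solution. *The algorithm is then Bayes-optimal at every sample rate.* For $\tanh(2x)$ we have $g(1)\approx0.103$, so the noise level $\Delta=0.1$ used in [1] qualifies.

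*Equal readouts.* If $|v|=1$, the algorithm specialises above
$$\alpha_{\rm nuc}=\gamma\lambda_c\big(\Delta+g(1)\big).$$
Below this rate, no first-order method improves on the linear predictor. Above it, the map $\varepsilon\mapsto\mathsf M(s(\varepsilon))$ has derivative
$$\frac{q^2}{a\,[1-q(1-q)g''(q)/g'(q)]},\qquad q=q(s(\varepsilon)).$$
This is uniformly below one for large $\alpha$, and the algorithm is then Bayes-optimal.

*Why the barrier can be crossed.* For equal readouts, the potential of [1] per weight is
$$-\tfrac a2\ln\big(\Delta+g(1)-g(q)\big)+\tfrac12\big[q+\ln(1-q)\big].$$
The point $q=0$ is a local maximum at every $\alpha$. However, this path moves all neurons together. If instead a small fraction of them jumps to the overlap $q$, the potential changes at the rate $\Phi_{s(g(1))}(q)$. This rate is positive for some $q$ exactly when $\alpha>\alpha_{\rm nuc}$.

The same potential satisfies ${\rm (value\ at\ }q)-({\rm value\ at\ }0)>\Phi_{s(g(1))}(q)$ for $q>0$. The equilibrium transition $\alpha_{\rm sp}$ predicted in [1] thus lies strictly below $\alpha_{\rm nuc}$, and Result 3 applies in between.

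## IV. Ground states plus message passing

*Reduction.* Let $F_*=k^{-1/2}\sum_iv_i\sigma_{w_i}$ and $\beta=\mu_1k^{-1/2}\sum_iv_iw_i$. The neurons are independent with symmetric laws, so $\mathbb E\|F^0-\beta\cdot x-F_*\|^2=O(1/d)$. A second-moment computation then gives $\mathbb E|\hat\beta-\beta|^2=O(1/d)$. The input matrix $X$ has norm $O_{\mathbb P}(\sqrt n)$, so in Euclidean norm
$$\tilde y=F_*(X)+\sqrt\Delta\,z+o_{\mathbb P}(\sqrt n).\tag4$$

For $B$-bounded families we use two inequalities:
$$\sum_j|g(m\cdot m_j)|\le g(1)B\max_j|m\cdot m_j|,\qquad \|F_N-F_{N'}\|^2\le\frac{C_B}k\sum_j\big(|c_j-c'_j|^2+|m_j-m'_j|^2\big).\tag5$$
The first follows from $|g(\rho)|\le g(1)|\rho|^3$. For the second, identify $\sigma_m$ with the tensors $(\mu_\ell m^{\otimes\ell}/\sqrt{\ell!})_{\ell\geq 3}$ and telescope each tensor power. Then use $\|\sum_jm_j\otimes T_j\|^2\le B\sum_j\|T_j\|^2$ and $g''(1)<\infty$.

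### A. The noise landscape

Let $G$ be an isonormal Gaussian process on $L^2$, and write $G(m)=G(\sigma_m)$. *With overwhelming probability* (w.o.p.) means with probability at least $1-e^{-cd}$ for large $d$. We write $U\simeq V$ if $|U-V|\le\epsilon$ w.o.p. for every fixed $\epsilon>0$.

By Dudley's bound and Gaussian concentration, $G/\sqrt d$ has w.o.p. a modulus of continuity independent of $d$, at any fixed accuracy. Its maxima and free entropies also concentrate w.o.p. Using finite grids, the estimates below are therefore uniform over amplitudes in compact sets.

We cite two facts on spherical spin glasses. Let $\mathcal X$ be a centred Gaussian process on the unit sphere with covariance $\xi(u\cdot u')$, where $\xi$ has non-negative coefficients and $\xi''(1)<\infty$. By [23],
$$\lim\frac{\mathbb E\max\mathcal X}{\sqrt d}=\inf_\phi\frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big],\tag6$$
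where $\phi$ ranges over positive, non-increasing, concave functions. By [24], for the uniform probability measure $du$ and each $t\in[0,1)$,
$$\limsup\frac1d\,\mathbb E\ln\int e^{\sqrt d\,\mathcal X(u)}du\le\frac12\Big[\xi(1)-\xi(t)+\frac t{1-t}+\ln(1-t)\Big].\tag7$$
The linear term of $\xi$ plays the role of the external field in these references. Their decay assumptions on $\xi$ are removed by truncation and Dudley's bound.

**Lemma 1 (Slices).** *Let $\theta>\theta_c$ and $q=q_\theta$.*

*(a) There is a continuous function $D(\theta,r)$, positive for $r\ne q$, with the following property. For each $\epsilon>0$ and each subspace $V$ of bounded dimension, w.o.p. all $m$ with $|m|^2=q$ satisfy*
$$\theta g(r)+G(m)/\sqrt d\le h(\theta)-D(\theta,r)+\epsilon,\qquad r=|P_Vm|.$$

*(b) For a unit vector $w$, let $m^*$ maximise $G$ on the slice $\mathcal S=\{m:|m|^2=m\cdot w=q\}$. Then $G(m^*)/\sqrt d\simeq q/\theta$. For each $\eta>0$ there is $\kappa>0$ such that w.o.p. every $m\in\mathcal S$ with $G(m)/\sqrt d\ge q/\theta-\kappa$ lies within $\eta$ of $m^*$.*

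*Proof.* Put $\lambda=\theta^2$. Since $q$ maximises $\Phi_\lambda$,
$$\lambda g'(q)=\frac q{1-q},\qquad q(1-q)g''(q)\le g'(q).\tag8$$
As $qg''(q)\ge2g'(q)$, this forces $q\ge1/2$.

(a) Fixing $P_Vm$ leaves a sphere with $\xi(t)=g(r^2+(q-r^2)t)$. After a change of variables, (6) gives the limiting maximum
$$E(r)=\inf_\varphi\frac12\Big[g'(r^2)\varphi(r^2)+\int_{r^2}^q\Big(g''\varphi+\frac1\varphi\Big)dx\Big].$$
For $r\le q$, choose $\varphi(x)=\theta(1-\max(x,r))$. Using (8),
$$\theta\big[\theta g(r)+E(r)-h(\theta)\big]\le\Phi_\lambda(r)-\Phi_\lambda(q).$$
For $r=q+(1-q)t$ with $t\ge0$, a constant $\varphi$ gives
$$\theta E(r)\le\theta\sqrt{g'(q)(q-r^2)}=\sqrt{q^2(1-t)^2-qt^2}\le q(1-t)-\frac{t^2}{2(1-t)}.$$
Also $\Phi_\lambda(r)\le\Phi_\lambda(q)$ reads $\lambda(g(r)-g(q))\le-(1-q)t-\ln(1-t)$. Adding the two bounds,
$$\theta\big[\theta g(r)+E(r)-h(\theta)\big]\le-t-\ln(1-t)-\frac{t^2}{2(1-t)}.$$
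In both cases the bound is negative for $r\ne q$. A finite net of values of $P_Vm$ completes (a).

(b) Let $u=q(1-q)$ and $\varphi_0^2=u/g'(q)$. By (8), $g''\le\varphi_0^{-2}$ on $[q^2,q]$. Inserting $1/\varphi\ge2/\varphi_0-\varphi/\varphi_0^2$ and $\varphi\le\varphi(q^2)$ gives $E(q)\ge u/\varphi_0=q/\theta$. Part (a) gives the reverse inequality.

Now consider pairs $m_1,m_2\in\mathcal S$ with $m_1\cdot m_2=x<q$. All overlaps on $\mathcal S$ are at least $q(2q-1)\ge0$, and $g$ is convex on $[0,1]$. By the Sudakov–Fernique inequality, the expected maximum of $G(m_1)+G(m_2)$ is at most that of $\zeta_1\cdot m_1+\zeta_2\cdot m_2$, where the $\zeta_j$ are Gaussian vectors with covariance $g'(q)I$ and cross-covariance $g'(x)I$. With $y=x-q^2$, the latter is at most $\sqrt d$ times
$$\sqrt{(g'(q)+g'(x))(u+y)}+\sqrt{(g'(q)-g'(x))(u-y)}\le2\sqrt{g'(q)u}=2q/\theta.$$
Equality requires $g'(x)=g'(q)y/u$. But strict convexity of $g'$ and (8) give
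$$g'(x)>g'(q)-g''(q)(q-x)\ge g'(q)y/u.$$
So two separated points cannot both be near-maximisers. ∎

### B. Many neurons in white noise

Let the $w_l$, $l\le k$, be uniform on the sphere and independent of $G$, and let $0\le\theta_l\le\theta_{\max}$. The *ideal field* is
$$H(m)=\sum_{l\le k}\theta_l\,g(m\cdot w_l)+G(m)/\sqrt d.\tag9$$
Observing it amounts to observing $\sqrt{sP}F_*+G$ when $\theta_l=v_l\sqrt s$.

W.o.p. we have $\|\sum_lw_lw_l^\top\|\le C_0$, so the signal part of $H$ is Lipschitz. Also $w_l\cdot w_{l'}\simeq0$ for $l\ne l'$. Write $q_i=q_{\theta_i}$. If $\theta_i>\theta_c$, let $m_i^*$ maximise $G$ on the slice $\mathcal S_i$ defined by $w_i$ and $q_i$. Otherwise let $m_i^*=0$. By independence and (5), for $\theta_i>\theta_c$,
$$m_i^*\cdot w_l\simeq q_i\delta_{il},\qquad H(m_i^*)\simeq h(\theta_i).\tag10$$
Fix $\Theta=[\theta_-,\theta_{\max}]$ with $\theta_->\theta_c$. A pair $(\theta,m)$ is *$\eta$-close* to $(\theta',m')$ if $|\theta-\theta'|\le\eta$ and $|m-m'|\le\eta$.

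**Lemma 2.** *There is $\delta\in(0,1/20)$ such that, for each $\eta>0$ and all small $\kappa$, the following holds w.o.p. Suppose $\theta\in\Theta$, the pair $(\theta,m)$ passes, and $|m\cdot w_l|\le4\delta$ whenever $\theta_l>\theta+\kappa$. Then $(\theta,m)$ is $\eta$-close to some $(\theta_i,m_i^*)$.*

*Proof.* Let $\rho_l=m\cdot w_l$ and $S=\{l:|\rho_l|\ge\epsilon\}$. Then $|S|\le C_0/\epsilon^2$, and by (5) the other neurons contribute $O(\epsilon)$ to $H(m)$. There are polynomially many such sets, so Lemma 1(a) applies to $V={\rm span}(w_l)_{l\in S}$.

Up to errors that vanish with $\epsilon$ and $\kappa$, we get $r^2=\sum_S\rho_l^2$ and
$$\sum_{l\in S}\theta_lg(\rho_l)\ge\theta g(r)+D(\theta,r).$$
We bound the left side using $|g(\rho)|\le g(r)|\rho/r|^3$ for $|\rho|\le r$.

If $r\le1/4$, the left side is at most $(\theta+\kappa)g(r)+O(\delta)$, while $D$ is bounded below. This is impossible for small $\delta$.

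If $r>1/4$, the left side is at most $g(r)\max_l\theta_l(\rho_l)_+/r$. For small $\delta$, the indices with $\theta_l>\theta+\kappa$ have $\theta_l|\rho_l|/r\le\theta/2$. The inequality thus forces $r$ to be near $q_\theta$, and some $i$ to have $\theta_i$ near $\theta$ and $\rho_i$ near $r$. Then $m$ is near $\mathcal S_i$, and $G(m)/\sqrt d$ is nearly at least $q_i/\theta_i$. Lemma 1(b) concludes. ∎

The hypothesis of Lemma 2 involves the teacher. To replace it by one that an algorithm can check, we show that $m_l^*$ is the posterior mean. Let $\mathcal F_l$ be generated by $H$ and $(w_j)_{j\ne l}$.

**Lemma 3.** *Let $\theta_l$ stay away from $\theta_c$. There is an $\mathcal F_l$-measurable $\hat m_l\simeq m_l^*$ such that, for each $\epsilon>0$, w.o.p.*
$$\sup_{|e|\le1}\mathbb P\big(|(w_l-\hat m_l)\cdot e|>\epsilon\mid\mathcal F_l\big)\le e^{-cd}.$$

*Proof.* Given the other neurons, we observe $H_l(m)=\theta_lg(m\cdot w_l)+G(m)/\sqrt d$. Let $\hat m_l$ maximise $H_l$ on $|m|^2=q_l$. Lemma 2 with a single neuron gives $\hat m_l\simeq m_l^*$.

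Put $\lambda=\theta_l^2$. The posterior has density proportional to $\exp(d\theta_lH_l(w)-d\lambda g(1)/2)$. Call its normalisation $\mathcal Z$.

By the I-MMSE relation, $\partial_\lambda\frac1d\mathbb E\ln\mathcal Z=\frac12(g(1)-{\rm mmse})\geq 0$, where ${\rm mmse}$ refers to $\sigma_{w_l}$. The estimator $\sigma_{\hat m_l}$ shows that this derivative is at least $\frac12g(q(\lambda))-o(1)$. Integrating from $\lambda=0$ gives
$$\liminf\tfrac1d\,\mathbb E\ln\mathcal Z\ge\max\Phi_\lambda.$$

On the slice $w\cdot w_l=\rho$, apply (7) with $\xi(t)=\lambda g(\rho^2+(1-\rho^2)t)$ and $t=|\rho|/(1+|\rho|)$. Including the volume of the slice, its exponential weight is at most
$$\lambda g(\rho)-\tfrac\lambda2g(|\rho|)+\tfrac12\big[|\rho|+\ln(1-|\rho|)\big]\le\Phi_\lambda(|\rho|).$$
Hence a posterior sample $w'$ has $|w'\cdot w_l|\simeq q_l$. By the Nishimori identity the same holds for two posterior samples, and $w'\cdot\hat m_l\simeq q_l$.

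Fix $\epsilon'\ll\epsilon^2$. By Markov's inequality, w.o.p. the posterior probability that either statement fails by more than $\epsilon'$ is at most $e^{-3cd}$. Suppose the set $\{w:(w-\hat m_l)\cdot e>\epsilon\}$ had posterior mass at least $e^{-cd}$. The mean of $w-\hat m_l$ on this set would have squared norm at most $3\epsilon'+o(1)$, and yet component at least $\epsilon$ along $e$. This is a contradiction. ∎

The next lemma is deterministic. Let $(\theta_i,m_i)_{i\in\mathcal A}$ be at most $k$ pairs with $|m_i\cdot m_j-q_i\delta_{ij}|\le\kappa'$, where $\kappa'<\kappa<\eta<\delta/4$. Call $(\theta,m)$, with $\theta\ge\theta_0$, *deviant* in either of two cases:

- (D1) It is $\kappa'$-close to some $(\theta_i,m_i)$ but does not pass.
- (D2) It passes, has $|m\cdot m_l|\le2\delta$ whenever $\theta_l>\theta+\kappa$, and is $\eta$-close to no $(\theta_i,m_i)$.

**Lemma 4 (Search).** *Suppose $\|\sum_im_im_i^\top\|\le C_0$. For each $\epsilon>0$ there are $B_1,\dots,B_K$, $B$ and $\epsilon_1$ with the following property. If every $B$-bounded collection of deviant pairs has at most $\epsilon_1k$ members, then up to $\epsilon k$ exceptions the accepted pairs are $\eta$-close to distinct $(\theta_i,m_i)$, and they cover all $i$ with $\theta_i\ge\theta_0$.*

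*If there is no deviant pair, the search without condition 3 makes no exception, and the norm bound is not needed.*

*Proof.* Call an accepted pair *false* if it is $\eta$-close to no $(\theta_i,m_i)$. Call $i$ *missed* if, at the end of the first level with $\vartheta_j\le\theta_i$, no accepted pair is $\eta$-close to $(\theta_i,m_i)$. By condition 2 and $q_i\ge1/2$, no $i$ is found twice. Let $x_jk$ count the false pairs and missed indices up to level $j$, with $x_0=0$. Constants $C$ below may depend on $\delta$ and $\gamma$.

*False pairs.* The points of level $j$ form a $CB_j$-bounded collection. A false one is either deviant, or has $|m\cdot m_l|>2\delta$ for some $\theta_l>\vartheta_j+\kappa$. In the second case $l$ was missed earlier, by condition 2. Each such $l$ accounts for at most $CB_j$ points. So level $j$ adds at most $(\epsilon_1+CB_jx_{j-1})k$ false pairs.

*Missed indices.* Round the $m_i$ to lattice points $\tilde m_i$ with $|\tilde m_i-m_i|\le\kappa'$. Independent unbiased rounding shows that they can be taken $C$-bounded. If $i$ is missed at level $j$, then $(\vartheta_j,\tilde m_i)$ violates one of the three conditions.

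- At most $\epsilon_1k$ violate condition 1, by (D1).
- Condition 2 can only be violated because of a false point, and each false point blocks at most $C$ indices.
- For condition 3 we use the upper barrier lemma of [22]. If $\Sigma\prec uI$, there is a positive quadratic form $U$, of trace at most $1/\Delta u+{\rm Tr}(uI-\Sigma)^{-1}$, with the following property. Whenever $U(m)\le1$, adding $mm^\top$ to $\Sigma$ and $\Delta u$ to $u$ preserves $\Sigma\prec uI$ and does not increase ${\rm Tr}(uI-\Sigma)^{-1}$. Here the trace of $U$ is at most $2d/B_j$, so at most $Ck/B_j$ indices are blocked.

Altogether,
$$x_j\le C\big(\epsilon_1+B_jx_{j-1}+1/B_j\big).$$
Choose $1\ll B_K\ll\dots\ll B_1$, then $B=CB_1$, and $\epsilon_1$ small. Then $x_K\le\min(\epsilon,1/2)$, and the cap of $2k$ points is never reached. Without deviant pairs and without condition 3, the same induction gives $x_j=0$. ∎

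**Proposition 5 (Ideal landscape).** *Let $i,j$ range over the neurons with amplitude in $\Theta$.*

*(a) We have $m_i^*\cdot m_j^*\simeq q_i\delta_{ij}$.*

*(b) Lemma 2 remains true with $|m\cdot w_l|\le4\delta$ replaced by $|m\cdot m_l^*|\le3\delta$.*

*(c) There are $\bar m_i$, functions of $(w_l)_l$ and $G$, with $\|\sum_i\bar m_i\bar m_i^\top\|\le C_0$ and $\max_i|\bar m_i-m_i^*|\to0$ in probability.*

*(d) If $\mathbb P(sv^2=\lambda_c)=0$, the minimum mean-square error of $F_*$ given $\sqrt{sP}F_*+G$ and $(v_l)_l$ is at least $\mathsf M(s)-o(1)$.*

*Proof.* (a) Let $i\ne l$ and $\theta_i\ge\theta_l$. The maximiser of $H_l$ on $\mathcal S_i$ is $\mathcal F_l$-measurable. By (10), it passes at level $\theta_i$ for the field containing only neurons $i$ and $l$. By Lemma 2 it is therefore $\simeq m_i^*$, the alternative $m_l^*$ being excluded by $m_l^*\cdot w_i\simeq0$. Lemma 3 now gives $m_l^*\cdot m_i^*\simeq w_l\cdot m_i^*\simeq0$.

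(b) We first show that $m_i^*$ is approximately $\mathcal F_l$-measurable also when $\theta_i<\theta_l$. Maximise $H_l$ over $\{m\in\mathcal S_i:|m\cdot\hat m_l|\le\epsilon\}$. By (a), $m_i^*$ is feasible. By Lemma 3 the maximiser has $|m\cdot w_l|\le2\epsilon$, so it nearly maximises $G$ on $\mathcal S_i$. By Lemma 1(b) it is close to $m_i^*$ when $\epsilon$ is small.

Now resample $w_l$ given $\mathcal F_l$, keeping $H$ fixed and redefining $G$ through (9). This preserves the joint law. By what we have shown, it moves each $m_i^*$ by $\simeq0$. By Lemma 3, the new vector $w_l'$ has $m\cdot w_l'\simeq m\cdot m_l^*$ for any $m$ chosen beforehand.

Take a counterexample $(\theta,m)$ to (b), and let $S=\{l:\theta_l>\theta+\kappa,\ |m\cdot w_l|>4\delta\}$. This set has bounded size. Resampling its members in turn yields a counterexample to Lemma 2 with accuracy $\eta/2$. For each fixed $S$ that has exponentially small probability, and there are polynomially many $S$.

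(c) Run the search on $H$ down to level $\theta_-$, without condition 3. Apply (a) and (b) on a slightly larger interval. Together with (10), they show that w.o.p. there is no deviant pair. By Lemma 4 we obtain a list, depending only on $H$, which contains a point within $\eta$ of every $m_i^*$.

Let $\pi_i$ index the list point $\tilde m_i$ having the largest overlap with $w_i$. Then $|\tilde m_i-m_i^*|\le\eta$ w.o.p. Draw $(w'_l)_l$ from the law of $(w_l)_l$ given $(H,\pi)$.

Given the randomness of this draw, $w_j'$ is one of at most $2k$ vectors that are $\mathcal F_i$-measurable, one for each value of $\pi_i$. So Lemma 3 gives $w_i\cdot w'_j\simeq m_i^*\cdot w'_j$. Moreover $(\tilde m_i,w_j')$ has the law of $(\tilde m_i,w_j)$. Hence w.o.p.
$$w_i\cdot w'_l=q_i\delta_{il}+O(\eta)\quad\text{for all }l.\tag11$$
Let $\bar m_i$ be the conditional mean, given $(H,\pi)$, of $w_i\mathbf 1\{\|\sum_lw_lw_l^\top\|\le C_0\}$. The norm bound follows by convexity. By (11), $\max_i|\bar m_i-\tilde m_i|^2=O(\eta)$ with high probability. Let $\eta\to0$ slowly.

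(d) By Lemma 3, (11) also holds, with $q_i=0$, when $\theta_i$ is bounded away from $\theta_c$ from below. The neurons with amplitude near $\theta_c$ form an arbitrarily small fraction. By (5), $\mathbb E\langle F_*,F_*'\rangle$ is therefore arbitrarily close to $\mathbb Ev^2g(q(sv^2))$. So the error given $(H,\pi)$ is arbitrarily close to $\mathsf M(s)$, and the error given $H$ alone is no smaller. ∎

### C. State evolution for a Gaussian design

Let $A$ have $n$ independent isonormal rows on $L^2$. In the *Gaussian design*, each vector of outputs $f(X)$ is replaced by $Af$, and $\tilde y=AF_*+\sqrt\Delta z$. The following lemma is proved in Appendix A.

**Lemma 6 (Universality).** *Fix $B$.*

*(a) With high probability, in both designs, all $B$-bounded families satisfy $|F_N(X)|\le C_B\sqrt n$. In the Gaussian design, for each $\epsilon$ there is $\epsilon'$ such that $\|F_N-F_{N'}\|\le\epsilon'$ implies $|A(F_N-F_{N'})|\le\epsilon\sqrt n$. For an isonormal process $Z$, $\sup_N|Z(F_N)|\le C_B\sqrt n$ outside an event of probability $e^{-n}$.*

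*(b) Let $\mathcal T_d$ be deterministic sets of $J$-tuples of $B$-bounded families. Let $\psi_1,\dots,\psi_p$ be continuous with at most linear growth, and let $c_1,\dots,c_p$ be uniformly bounded functions on $\mathcal T_d$. Then*
$$\sup_{\mathbf N\in\mathcal T_d}\ \min_{j\le p}\Big[c_j(\mathbf N)+\frac1n\sum_\mu\psi_j\big(z_\mu,F_{N^1}(x_\mu),\dots,F_{N^J}(x_\mu)\big)\Big]$$
*differs between the two designs by $o_{\mathbb P}(1)$.*

Put $\theta_i^t=v_i\sqrt a/\tau_t$ and $\mathcal A_t=\{i:\theta_i^t\ge\theta_c+\epsilon_0/2\}$. Fix $B_0$ such that the teacher, the outputs of the algorithm and the families in the next lemma are all $B_0$-bounded with high probability.

**Lemma 7.** *In the Gaussian design there are, for $t<T$, fields $\bar H^t$ of the form (9) and families $\bar N^{t+1}=(v_i\chi(\theta_i^t),\bar m_i^{t+1})_{i\in\mathcal A_t}$. With high probability they satisfy (10), Lemma 1(b) and Proposition 5(a)–(c), as well as the following.*

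*For all $B$ and $\epsilon$ there are $\epsilon'$ and $R_0$ such that, if $R\ge R_0$ and $\mathbf N$ consists of $B_0$-bounded families with $\|F_{N^s}-F_{\bar N^s}\|\le\epsilon'$ for $s\le t$, then every $B$-bounded collection of points satisfies*
$$\sum_j\big|H^t_{\mathbf N}(m_j)-\bar H^t(m_j)\big|\le\epsilon k.$$

*Proof.* We build $\bar{\mathbf N}$ inductively, using unclipped residuals $r^t$. Let $e^t=F_*-F_{\bar N^t}$. Let $(\hat e^t)$ and $(\hat r^t)$ be orthonormal sequences obtained from $(e^t)$ and $(r^t)$ by Gram–Schmidt, completed arbitrarily in degenerate cases.

Reveal $A\hat e^0,A^\top\hat r^0,A\hat e^1,A^\top\hat r^1,\dots$ in this order. At each step, the component orthogonal to the directions already revealed is a fresh Gaussian. Complete these components with independent Gaussians. This gives independent $\zeta^t\sim\mathcal N(0,I_n)$ and isonormal $Z^t$, independent of the teacher and of $z$, such that
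$$Ae^t=\sum_{s\le t}\langle e^t,\hat e^s\rangle\zeta^s+\sum_{u<t}Z^u(e^t)\,\hat r^u+O(\mathcal E),\tag12$$
$$r^t\cdot Af=\sum_{u\le t}(r^t\cdot\hat r^u)Z^u(f)+\sum_{s\le t}(r^t\cdot\zeta^s)\langle\hat e^s,f\rangle+O\big(\mathcal E|r^t|\,\|f\|\big).\tag13$$
Here $\mathcal E$ is the largest modulus among the standard Gaussian variables $\hat r^u\cdot\zeta^s$ for $u<s$ and $Z^u(\hat e^s)$ for $s\le u$.

Our induction hypothesis is
$$\|e^t\|^2\to\varepsilon_t,\qquad r^t=\sum_{s\le t}\langle e^t,\hat e^s\rangle\zeta^s+\sqrt\Delta z+o_{\mathbb P}(\sqrt n).\tag14$$
It holds at $t=0$. It implies $|r^t|^2/n\to\tau_t^2$ and $r^t\cdot\zeta^s/n=\langle e^t,\hat e^s\rangle+o_{\mathbb P}(1)$.

Round the unit vector $(r^t\cdot\hat r^u/|r^t|)_{u\le t}$ to a point $c$ of a finite grid on the sphere, and set $G^t=\sum_uc_uZ^u$. For each fixed $c$, this process is isonormal and independent of the teacher. If the grid is refined slowly enough with $d$, the results of Secs. IV A and IV B hold for all its points at once. Define $\bar H^t$ from $G^t$, and $\bar N^{t+1}$ by Proposition 5(c).

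By (13) and Lemma 6(a), uniformly over $B$-bounded $N$,
$$\langle F_{\bar N^t},F_N\rangle+\frac1nr^t\cdot AF_N=\langle F_*,F_N\rangle+\frac{\tau_t}{\sqrt n}G^t(F_N)+o_{\mathbb P}(1).\tag15$$

We now close the induction. Equations (5) and (10) and Proposition 5 give $\|e^{t+1}\|^2\to\varepsilon_{t+1}$. By Lemma 1(b),
$$G^t(F_{\bar N^{t+1}})=\sqrt{\frac dk}\sum_iv_i\chi(\theta_i^t)\frac{q_i}{\theta_i^t}+o_{\mathbb P}(\sqrt n)=b_{t+1}\tau_t\sqrt n+o_{\mathbb P}(\sqrt n).$$
For fixed $c$, the process $Z^u-c_uG^t$ is independent of $e^{t+1}$. Also $G^t(F_*)=o_{\mathbb P}(\sqrt n)$. Hence
$$\sum_{u\le t}Z^u(e^{t+1})\,\hat r^u=-b_{t+1}r^t+o_{\mathbb P}(\sqrt n).$$
In (12) this cancels the memory term of $r^{t+1}$, which proves (14) at time $t+1$.

Finally, apply (15) with coefficients equal to the signs of $H^t_{\mathbf N}(m_j)-\bar H^t(m_j)$. By (14), clipping changes $r^t$ by a small multiple of $\sqrt n$ when $R$ is large. By Lemma 6(a), so does replacing $\bar{\mathbf N}$ by $\mathbf N$. Cauchy–Schwarz and Lemma 6(a) conclude. ∎

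### D. Back to the network

Lemma 6 transfers statements about the existence of configurations. We therefore describe the trajectory by conditions rather than by its construction.

A *$\nu$-reference* is a sequence of families $N^{t+1}=(v_i\chi(\theta_i^t),m_i)_{i\in\mathcal A_t}$, $t<T$, satisfying for every $t$:

- (R1) $\|\sum_im_im_i^\top\|\le C_0$, and all $m_i\cdot m_j$ and $m_i\cdot w_j$ are within $\nu$ of $q_i\delta_{ij}$.
- (R2) $\frac1k\sum_i[H^t_{\mathbf N}(m_i)-h(\theta^t_i)]\ge-\nu$.

Here $m_i$ and $q_i$ depend on $t$. By (5), condition (R1) gives $\|F_*-F_{N^t}\|^2=\varepsilon_t+O(\nu)+o_{\mathbb P}(1)$.

**Proposition 8.** *Fix $t<T$ and $\eta$. There are $\kappa,\kappa'$ such that, for all $B$ and $\epsilon_1$, there is $\epsilon_2>0$ with the following property. If $\nu$ is small enough and then $R$ is large enough, with high probability in the original model:*

*(i) A $\nu$-reference exists.*

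*(ii) Let $\mathbf N$ be any $\nu$-reference, and let $\mathbf N'$ consist of $B_0$-bounded families with $\|F_{N'^s}-F_{N^s}\|\le\epsilon_2$ for $s\le t$. Then every $B$-bounded collection of pairs that are deviant for the field $H^t_{\mathbf N'}$, relative to the pairs $(\theta_i^t,m_i)$ of $N^{t+1}$, has at most $\epsilon_1k$ members.*

*Proof.* We first work in the Gaussian design. By Lemma 7 and (10), $\bar{\mathbf N}$ is a $\nu/2$-reference when $R$ is large.

Conversely, every $2\nu$-reference has $\frac1k\sum_i|m_i-\bar m_i|^2$ arbitrarily small at all times, if $\nu$ is small and $R$ is large. We prove this by induction on time. If it holds up to time $s$, then (5) and Lemma 7 let us replace $H^s_{\mathbf N}$ by $\bar H^s$ in (R2). By (R1), each $m_i$ is near $\mathcal S_i$ and the signal part of its score is $\theta_ig(q_i)+O(\nu)$. So the average of $G^s(m_i)/\sqrt d-q_i/\theta_i$ is nearly non-negative, while each term is nearly non-positive. Lemma 1(b) gives the claim at time $s+1$.

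Choose $\kappa$ so that Proposition 5(b) holds with $(\eta/2,2\kappa)$. Choose $\kappa'$ so that any pair $2\kappa'$-close to some $(\theta_i,\bar m_i)$ meets the radius condition and has $\bar H^t(m)\ge h(\theta)-\kappa/4$.

Call $i$ *bad* if $|m_i-\bar m_i|>\kappa'$. Bad indices form an arbitrarily small fraction. Each has overlap at least $2\delta$, through $m_i$ or $\bar m_i$, with at most $CB$ members of a $B$-bounded collection. Consider such a collection with at least $\epsilon_1k/2$ members. Since $\bar H^t$ is bounded, Lemma 7 gives two bounds when $\epsilon_2$ is small.

- If all its members satisfy the geometric condition in (D1), the average of $H^t_{\mathbf N'}(m)-h(\theta)$ is at least $-\kappa/2$.
- If all satisfy the geometric conditions in (D2), including the radius condition, this average is at most $-3\kappa/2$.

A large collection of deviant pairs would instead contain one with average below $-\kappa$ in the first case, or at least $-\kappa$ in the second. So in the Gaussian design (i) and (ii) both hold with a margin.

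Now condition on the teacher. All geometric conditions define deterministic sets of tuples of bounded families. By (3), each averaged score is a deterministic term plus an empirical mean of $[r^t_\mu]_RF_N(x_\mu)$. This is a continuous function, of linear growth, of $z_\mu$ and finitely many outputs. The remainder in (4) changes such means by $o_{\mathbb P}(1)$ uniformly, by Lemma 6(a).

Thus (i) and (ii) are sign conditions on suprema of the form in Lemma 6(b), where the minimum runs over the slack in (R2) and in the score inequality. The margins carry both statements to the original model. ∎

*Proof of Result 1.* The map in (2) is continuous and non-decreasing, so $\varepsilon_t$ decreases to its largest fixed point. Take $\chi$ piecewise linear. As $\epsilon_0\downarrow0$ these maps decrease to $\varepsilon\mapsto\mathsf M(s(\varepsilon))$, so their largest fixed points decrease to $\varepsilon^{\rm nuc}$. Fix $\epsilon_0$ and $T$ with $\varepsilon_{T-1}$ close to $\varepsilon^{\rm nuc}$.

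Suppose the algorithm's families are $\epsilon_2$-close to a reference up to time $t$. By Proposition 8 and Lemma 4, its accepted pairs match the reference at time $t+1$ to accuracy $\eta$, up to $\epsilon k$ exceptions. Reference neurons with $\theta_i^t<\theta_0$ have zero coefficient, so it does not matter whether they are found.

Clipping singular values is the Frobenius projection onto an operator-norm ball. This ball contains the matrix of matched reference points, with zero rows for false pairs. Clipping therefore does not increase the distance to that matrix. By (5), the new family is as close to the reference as we wish once $\eta$ and $\epsilon$ are small.

Choose the parameters backwards from $t=T-1$ to $t=0$, so that each round delivers the accuracy needed by all later ones. Choose $\nu$ and $R$ last. Induction on $t$ then proves the statement on the error. The statement on overlaps follows from (R1) and the left-continuity of $q(\cdot)$. ∎

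## V. Conclusion and perspectives

Specialisation from $\Theta(P)$ examples need not cost $e^{\Theta(P)}$. Neurons can be nucleated one at a time, and in time $e^{O(\sqrt P)}$ this reaches the largest solution of a scalar equation. That solution is the Bayes-optimal error when it is unique, and it is the limit of first-order methods in general.

Several questions remain open.

- We have not optimised the constant in the exponent, and we prove nothing about the Monte Carlo and ADAM dynamics simulated in [1].
- Result 3 concerns a restricted class. We conjecture that going below $\varepsilon^{\rm nuc}$ takes time $e^{\Omega(P)}$ for all algorithms. The phase diagram would then contain two hard phases with different time scales.
- Gaussian readouts are covered only after truncation.
- Activations with $\mu_2\ne0$ and deeper networks need a search that also handles matrix degrees of freedom.

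## References

[1] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk, *Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation*, arXiv:2510.24616.

[2] M.-T. Nguyen, J. Barbier, *Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks*, arXiv:2605.10395.

[3] L. Zdeborová, F. Krzakala, Adv. Phys. 65 (2016).

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, PNAS 116 (2019).

[5] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová, NeurIPS (2018).

[6] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard, arXiv:2603.17896.

[7] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová, NeurIPS (2024).

[8] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala, *Fundamental limits of matrix sensing*, COLT (2025).

[9] M. Janzamin, H. Sedghi, A. Anandkumar, arXiv:1506.08473.

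[10] A. Barron, IEEE Trans. Inf. Theory 39 (1993).

[11] F. Bach, J. Mach. Learn. Res. 18 (2017).

[12] S. Zhou, J. Barbier, S. Goldt, arXiv:2610.23779.

[13] A. Joseph, A. Barron, IEEE Trans. Inf. Theory 60 (2014).

[14] C. Rush, A. Greig, R. Venkataramanan, IEEE Trans. Inf. Theory 63 (2017).

[15] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[16] A. Jagannath, P. Lopatto, L. Miolane, Ann. Appl. Probab. 30 (2020).

[17] A. El Alaoui, F. Krzakala, ISIT (2018).

[18] E. Bolthausen, Commun. Math. Phys. 325 (2014); M. Bayati, A. Montanari, IEEE Trans. Inf. Theory 57 (2011).

[19] A. Montanari, B. Saeed, *Universality of empirical risk minimization*, COLT (2022).

[20] J.-C. Mourrat, Ann. Henri Lebesgue 4 (2021).

[21] M. Celentano, A. Montanari, Y. Wu, COLT (2020); A. Montanari, Y. Wu, arXiv:2201.05101.

[22] J. Batson, D. Spielman, N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).

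[23] W.-K. Chen, A. Sen, Commun. Math. Phys. 350 (2017); A. Jagannath, I. Tobasco, Commun. Math. Phys. 352 (2017).

[24] M. Talagrand, Probab. Theory Relat. Fields 134 (2006); W.-K. Chen, Electron. J. Probab. 18 (2013).

[25] S. Chatterjee, Probab. Theory Relat. Fields 143 (2009).

## Appendix A: Proof of Lemma 6

*Central limit theorem.* For a $B$-bounded family, $F_N$ is odd, $|\nabla F_N|\le C_B$ and $\|\nabla^2F_N\|\le C_B/\sqrt k$. The second-order Poincaré inequality [25] bounds the total variation distance between $f(x)$ and the Gaussian with the same mean and variance by
$$C\,\frac{\sup|\nabla f|\,\sup\|\nabla^2f\|}{{\rm Var}f}.$$
Apply it to linear combinations. The outputs of any fixed number of $B$-bounded families are then asymptotically jointly Gaussian, with covariances $\langle F_N,F_{N'}\rangle$, uniformly in the families.

*Part (a).* Pad all families with zeros to a common size, and let $M$ be the matrix with rows $m_j$. Use the metric $\varrho=\|M-M'\|_{\rm op}+\max_j|c_j-c'_j|$, for which there are $\eta$-nets of size $(C/\eta)^{Cn}$.

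By $(H_1)$, $F_N-F_{N'}$ is $C\varrho$-Lipschitz on the ball $|x|\le2\sqrt d$, and it is odd. All inputs lie in this ball with high probability. Conditioned on the ball, the input law is symmetric and strongly log-concave, so $F_N(x)-F_{N'}(x)$ is $C\varrho$-subgaussian. The same holds in the Gaussian design, by (5). Thus
$$\mathbb P\big(|(F_N-F_{N'})(X)|>C\varrho(1+u)\sqrt n\big)\le e^{-u^2n}.$$
Chaining gives $\sup_N|F_N(X)|\le C_B\sqrt n$ and, for small $\eta$,
$$\sup_{\varrho\le\eta}|(F_N-F_{N'})(X)|\le C\eta\sqrt{n\ln(1/\eta)}.\tag16$$
In the Gaussian design, a union bound over pairs of net points then bounds $|A(F_N-F_{N'})|$ by $C(\epsilon'+\eta)\sqrt{n\ln(1/\eta)}$. Take $\eta=\epsilon'$. The bound on $Z$ follows from Dudley's inequality and Gaussian concentration.

*Part (b).* By (a), the samples on which an argument of $\psi_j$ exceeds $R'$ contribute $O(1/R')$ uniformly. We may therefore take the $\psi_j$ bounded and Lipschitz. By (16), we may replace $\mathcal T_d$ by a subset of size $e^{Cn}$.

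Replace the minimum by a smooth approximation $\mathsf m$, and the supremum by $\frac1{\beta n}\ln\sum_{\mathbf N}e^{\beta n\mathsf m}$ with $\beta$ a large constant. This quantity concentrates by bounded differences, so it suffices to compare means.

Change the samples from one design to the other, one at a time. Adding one sample changes the logarithm by
$$\ln\big\langle\exp(\beta\,\nabla\mathsf m\cdot\psi)\big\rangle+O(1/n),$$
where the Gibbs average and $\nabla\mathsf m$ do not depend on that sample. The average lies in a fixed compact subinterval of $(0,\infty)$, on which $\ln$ is a uniform limit of polynomials. Each moment of the average involves the outputs of finitely many families. By the central limit theorem, the two designs differ by $o(1)$ per sample, uniformly. Summing over the $n$ samples proves (b). ∎

## Appendix B: Proof of Result 2

The upper bound follows from Result 1, since the algorithm's families are bounded and $\hat\beta$ converges in $L^2$.

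For the lower bound, reveal the readouts and add the observation $Y=\sqrt{sP}F_*+G$. Both can only lower the error. Let $I_d(a,s)$ be the mutual information between $W$ and all observations, divided by $P$, when there are $\lfloor aP\rfloor$ examples. It is uniformly Lipschitz and concave in each variable, up to the discretisation of $a$.

Pass to a subsequence along which $I_d\to I$. For almost every $(a,s)$, the minimum mean-square error of $F_*$ then tends to $e(a,s)=2\partial_sI$. For $a>0$, the reduction in Sec. IV shows that the error for $F^0$ has the same limit.

*Concentration.* Let $F'$ and $F_*'$ denote a posterior sample. The log-partition function is
$$\ln\mathcal Z_s=\ln\mathbb E_{W'}\exp\Big(\mathcal H_s-\sum_\mu\frac{(y_\mu-F'(x_\mu))^2}{2\Delta}\Big),$$
$$\mathcal H_s=\sqrt{sP}\,G(F_*')+sPQ-\frac{sP}2\|F_*'\|^2,\qquad Q=\langle F_*,F_*'\rangle.$$
We bound its variance by the Gaussian Poincaré inequality. By the Nishimori identity, $y_\mu-F'(x_\mu)$ has the law of $\sqrt\Delta z_\mu$. The squared gradients in $X$, $z$ and $G$ therefore have mean $O(n)$, as does the squared gradient of $PQ$ in $W$.

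The remaining gradient in $W$ is $-\Delta^{-1}\sum_\mu\bar r_\mu\nabla_WF^0(x_\mu)$, where $\bar r$ is the posterior mean residual. The Gram matrix of the vectors $\nabla_WF^0(x_\mu)$ has entries $O(|x_\mu\cdot x_\nu|/d)$, and hence Frobenius norm of order $n/\sqrt d$. So the variance is $O(n^2/\sqrt d)$. It follows that
$$\tfrac1P\ln\mathcal Z_s\to f(s)=\tfrac s2g(1)-\tfrac a2-I(a,s)\quad\text{in probability}.$$

*The overlap.* By the Nishimori identity, both $Y(F_*')/\sqrt{sP}$ and $\|F_*'\|^2$ tend to $g(1)$. Substituting these limits,
$$\frac{\mathcal H_{s'}-\mathcal H_s}P=\frac{s'-s}2\,Q+O\big((s'-s)^2\big)+o_{\mathbb P}(1).$$
By Markov's inequality under the posterior, the left side is at most $f(s')-f(s)+o_{\mathbb P}(1)$. Let $s'\to s$ from both sides. At points of differentiability,
$$Q\to2f'(s)=g(1)-e(a,s)\quad\text{in probability}.\tag17$$

*One more example.* Let $\varphi_\Delta$ be the density of $\mathcal N(0,\Delta)$. A new example $(x,y)$ carries the information
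$$-\mathbb E\ln\langle\varphi_\Delta(y-F'(x))\rangle-\tfrac12\ln(2\pi{\rm e}\Delta).$$
This is at most $\frac12\ln(1+e/\Delta)+o(1)$, because the Gaussian maximises entropy at fixed variance.

For the converse, add a small constant inside the logarithm and approximate by polynomials. By (17) and the central limit theorem of Appendix A, the variables $y-F'(x)$ for independent posterior samples converge jointly to $\sqrt{\Delta+e}\,\zeta_0+\sqrt e\,\zeta_b$, with i.i.d. standard Gaussian $\zeta_0,\zeta_1,\dots$. So the posterior average converges in law to $\varphi_{\Delta+e}(\sqrt{\Delta+e}\,\zeta_0)$, which gives the matching bound. Hence, almost everywhere,
$$\partial_aI=\tfrac12\ln(1+e/\Delta).$$
In the sense of distributions, this implies $\partial_ae=\partial_s\ln(\Delta+e)$.

*Comparison.* Fix $a_1$ larger than the actual value of $a$. Consider the triangles
$$\mathcal K(\underline e)=\big\{(a',s):a',s>0,\ s+a'/(\Delta+\underline e)<a_1/(\Delta+\underline e)\big\},$$
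which shrink as $\underline e$ grows. Let $\underline e\ge0$ be the largest number such that $e\ge\underline e$ almost everywhere on $\mathcal K(\underline e)$.

The function $e$ is non-increasing in $s$. On $\mathcal K(\underline e)$, it follows that $\ln(\Delta+e)-e/(\Delta+\underline e)$ is non-decreasing in $s$. Hence
$$\Big(\partial_a-\frac{\partial_s}{\Delta+\underline e}\Big)e\ge0.$$
Follow these lines back to $a'=0$. By concavity in $s$, the boundary values are $e(0,s)$ for almost every $s$, and Proposition 5(d) bounds them below by $\mathsf M(s)$. So $e\ge\mathsf M(a_1/(\Delta+\underline e))$ on the triangle. Maximality of $\underline e$ now gives $\underline e\ge\mathsf M(a_1/(\Delta+\underline e))$.

The error without $Y$ is at least $e(a',s)$ for any $a'\ge a$ and $s>0$, and so at least $\underline e$ in the limit. Letting $a_1\downarrow a$ gives $\liminf\varepsilon^{\rm opt}\ge\varepsilon^{\rm low}$. ∎

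## Appendix C: Proof of Result 3

Condition on the readouts. Condition also on the high-probability event that $\|\sum_lw_lw_l^\top\|\le C_0$ and $|w_l\cdot w_{l'}|\le d^{-1/3}$ for $l\ne l'$. It suffices to argue along subsequences.

Let $e=\varepsilon^{\rm nuc}(\alpha')$ and $s_1=\alpha'/(\gamma(\Delta+e))$, so that $\mathsf M(s_1)\ge e$. Choose $\epsilon>0$ small, and $s$ with $a/(\Delta+e-\epsilon)<s<s_1$.

*White noise.* Consider the observation $\sqrt{sP}F_*+G$ alone, choosing $s$ to be a point where (17) and Proposition 5(d) apply. The function $\ln\mathcal Z_s$ is $O(\sqrt P)$-Lipschitz in $G$. By (5) it is $O(P/\sqrt k)$-Lipschitz in $(w_l)_l$. So $\frac1P\ln\mathcal Z_s$ concentrates with tails $e^{-cn}$, and every step leading to (17) holds with such tails.

It follows that two posterior samples have overlap at most $g(1)-e+\epsilon/4$, outside an event of probability $e^{-cn}$. As in Lemma 3, any set of posterior mass at least $e^{-cn/4}$ then has conditional variance at least $e-\epsilon/3$. So no ball of squared radius $e-\epsilon/2$ has that much mass.

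Let $\hat K$ be a subspace of dimension at most $T$ computed from the observation and independent randomness. Covering a ball of $\hat K$ by a finite net gives
$$\mathbb P\big({\rm dist}^2(F_*,\hat K)<e-\epsilon\big)\le e^{-c_0n}.\tag18$$

*Gaussian design.* Let $K_t={\rm span}(F_{N^1},\dots,F_{N^t})$. We bound the probability that $t+1$ is the first time at which ${\rm dist}^2(F_*,K_{t+1})<e-\epsilon$.

Use (12) and (13) with $e^0=F_*$ and $e^t=F_{N^t}$. Fix a small $\epsilon_1$. Outside an event of probability $e^{-cn}$, we have $\mathcal E\le\epsilon_1\sqrt n$ and $\sup_N|Z^u(F_N)|\le C\sqrt n$. The noise $\omega\xi^u$ also keeps the Gram matrix of the vectors $r^u/\sqrt n$ bounded below. Constants $C$ do not depend on $\epsilon_1$.

Put $\Gamma f=\sum_{s\le t}\langle f,\hat e^s\rangle\zeta^s$. By (12), $AF_{N^u}$ equals $\Gamma F_{N^u}$ plus a bounded combination of earlier residuals, up to $C\epsilon_1\sqrt n$. By induction, each $r^u$ is within $C\epsilon_1\sqrt n$ of a Lipschitz function $\Psi^u$ applied coordinatewise to
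$$y=\Gamma F_*+\sqrt\Delta z,\qquad \Gamma F_{N^1},\dots,\Gamma F_{N^u},\qquad \xi^0,\dots,\xi^u.$$
These functions range over a compact finite-dimensional class. The law of large numbers therefore holds uniformly, with exponential tails. Gaussian integration by parts gives
$$\frac1n\sum_{s\le u}(r^u\cdot\zeta^s)\hat e^s=\kappa_uF_*+f_u+O(\epsilon_1),\qquad\kappa_u=\mathbb E\,\partial_y\Psi^u,$$
where $f_u$ is a bounded combination of $F_{N^1},\dots,F_{N^u}$.

Given the other arguments, $y$ is Gaussian with variance $\Delta+{\rm dist}^2(F_*,K_t)\ge\Delta+e-\epsilon$. By Cauchy–Schwarz, for all real $(\beta_u)$,
$$\Big(\sum_u\beta_u\kappa_u\Big)^2\le\frac{\mathbb E\big(\sum_u\beta_u\Psi^u\big)^2}{\Delta+e-\epsilon}.\tag19$$

By (13), the exponent in round $u$ equals $Y^u(F_N)+n\langle f_u,F_N\rangle$, uniformly up to $C\epsilon_1n$, where
$$Y^u=n\kappa_uF_*+\sum_{u'\le u}(r^u\cdot\hat r^{u'})Z^{u'}.$$
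Round all coefficients to a finite grid, at a further cost $C\epsilon_1n$. For a fixed grid point, (19) shows that $(Y^u)_{u\le t}$ is equivalent to one white-noise observation of strength at most $a/(\Delta+e-\epsilon)+O(\epsilon_1)<s$.

On the event that the coefficients round to this grid point, the law of the path is at most $e^{C\epsilon_1n}$ times the law of a procedure that sees only $(Y^u)_{u\le t}$. Take $C\epsilon_1<c_0/2$, apply (18), and sum over grid points and times. This gives
$$\mathbb P\big(\|F_*-F_{N^T}\|^2<e-\epsilon\big)\le e^{-c_1n}.$$

*Original model.* Let $p$ be the probability of this last event given the teacher, the data and $\xi$. In the Gaussian design, $\frac1n\ln p\le-c_1/2$ with high probability.

Clip $F_N(x_\mu)$ at a large constant in the exponents, and drop the remainder in (4). By Lemma 6(a), this changes $\frac1n\ln p$ by an arbitrarily small amount in either design.

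After clipping, adding one sample multiplies the law of the path by $\prod_te^{h_t}/\langle e^{h_t}\rangle_t$. Here $h_t$ is that sample's bounded contribution to the exponent, and $\langle\cdot\rangle_t$ is the average in round $t$ without it. So $\frac1n\ln p$ concentrates by bounded differences.

Approximate $\ln$ and $u\mapsto1/u$ by polynomials. The expected increment of $\ln p$ then involves the outputs of finitely many families. As in Appendix A, it is the same in both designs up to $o(1)$. Hence $p\to0$ in probability in the original model too. The functions $F_*$ and $F_{N^T}$ are orthogonal to linear functions, and Result 3 follows. ∎

## Appendix D: Hypothesis $(H_3)$ for standard activations

Let $\sigma$ be $\tanh(\beta x)$ or ${\rm erf}(\beta x)$ with $\beta>0$. Then $\sigma'(x)=\int e^{-tx^2/2}\varsigma(dt)$ for a finite positive measure $\varsigma$. For $\tanh$ this follows from the product formula for $\cosh$, which shows that ${\rm sech}^2$ is completely monotone as a function of $x^2$.

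A direct computation gives
$$c_j:=\frac{\mu_{2j+1}^2}{(2j)!}=\binom{2j}j4^{-j}\Big(\int\frac{t^j}{(1+t)^{j+1/2}}\,\varsigma(dt)\Big)^2,$$
which decreases in $j$. Since $g'(q)=\sum_{j\ge1}c_jq^{2j}$,
$$\frac{(1-q)g'(q)}q=\frac q{1+q}\Big[c_1-\sum_{j\ge1}(c_j-c_{j+1})q^{2j}\Big].$$
Both factors are positive and concave on $(0,1)$, so the product is strictly log-concave. The positive critical points of $\Phi_\lambda$ are the points where this function equals $1/\lambda$. There are at most two of them, and only the larger can be a local maximum. This proves $(H_3)$. ∎
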